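\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\beq}{\begin{equation}}
\newcommand{\enq}{\end{equation}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Succ}{\mathrm{Succ}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Approximating multiple-access rate regions: quasi-polynomial algorithms and nearly matching lower bounds under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known one-shot and asymptotic rate regions of the multiple-access channel involve an optimization over independent inputs, and it has remained unclear how well they can be evaluated. We answer this question for a fixed number $K$ of senders, the average probability of error, and a channel given as a table with $N$ entries. Time division comes within a factor $K$ of the sum capacity. Assuming the exponential time hypothesis (ETH), we show that approximation within any smaller constant factor needs time $N^{(\log N)^{1-o(1)}}$, even for deterministic channels. Under ETH, the same time is needed to tell whether all senders can send $L=\Omega(\log N)$ bits each in one use without error, or no two can send $\eta L$ bits each with success probability above $\eta$, for any fixed $\eta\in(0,1)$. In the other direction, and with no hypothesis, time $N^{O(\log N)}$ suffices for each fixed $\delta$ to determine the capacity region within a factor $1+\delta$, and the one-shot region up to $O(\delta)$ in the error and $\log(1/\delta)$ bits per sender. Under Gap-ETH, this exponent is optimal up to a constant factor.
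\end{abstract}

\section{Introduction}

A coding theorem replaces a search over all codes by a quantity that one can hope to evaluate. For a point-to-point channel this hope has been fulfilled. The capacity is the maximum of a concave function, and it can be found by the algorithm of Blahut and Arimoto \cite{blahut,arimoto}.

Much the same is true when the channel is used only once \cite{rww,ppv}. One-shot bounds are usually regarded as tight if they agree up to a small change $\delta$ in the error and about $\log(1/\delta)$ bits in the rate. A linear program of polynomial size has this accuracy for every point-to-point channel \cite{matthews,barman}. For distributed source coding, bounds of this accuracy can be read off from the distribution of the sources \cite{han}.

In Ref. \cite{sharma}, Sharma and Warsi use smooth entropies to treat distributed source coding and the multiple-access channel by a common method. Their multiple-access bound holds for each choice of independent inputs, and the best choice is left to be found. The capacity region of Ahlswede and Liao has the same feature (see Ref. \cite{elgamal}). Since product distributions do not form a convex set, one may ask whether either region has any description, even a rough one, that can be evaluated efficiently.

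There have been several attempts at this question. Rezaeian and Grant extend the Blahut-Arimoto iteration in Ref. \cite{rezaeian}, but B\"uhler and Wunder show that the optimality conditions behind it are not sufficient \cite{buhler}. Calvo \emph{et al.} study a convex relaxation in Ref. \cite{calvo}. Seshadri \emph{et al.} show that the relaxation can be very loose, and they report a quasi-polynomial time method for the two-sender sum capacity at a fixed additive precision \cite{seshadri}. For the one-shot case, Elkayam and Feder point out that their linear program for the best input does not extend to two senders \cite{elkayam}.

The closest lower bounds are the following. In Ref. \cite{leditzky}, Leditzky \emph{et al.} prove that the capacity region is NP-hard to compute to a precision that is inverse cubic in the size of the instance. This leaves open whether it is easy to get within, say, one bit. In Ref. \cite{fawzi}, Fawzi and Ferm\'e show, under a hypothesis on random satisfiability, that the best one-shot success probability at given message sizes has no constant factor approximation in polynomial time. This leaves open what happens if a small fraction of the rate is given up.

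In this paper, we consider a fixed number $K$ of senders and a channel given as a table with $N$ entries. The capacity region always lies between a simplex, achieved by time division, and a box, in which the senders do not disturb each other. We prove that, under ETH, these two extremes cannot be told apart in polynomial time, or indeed in time much below $N^{\log N}$. Thus the best ratio attainable in polynomial time for the sum capacity has threshold exactly $K$, and an additive error of $\Omega(\log N)$ bits is unavoidable. For the one-shot region, a box cannot be told apart from a thin neighborhood of the coordinate axes. We also prove that time $N^{O(\log N)}$ is enough for any fixed accuracy in both problems.

Our lower bound builds a channel from a game, as in Ref. \cite{leditzky}. The game is a form of the birthday repetition of Aaronson, Impagliazzo and Moshkovitz \cite{aim}. In that work the questions are uniformly distributed, whereas a sender may confine herself to a very small set of questions of her choice. We therefore need a game that is sound on every set of $2^{\eta L}$ out of its $2^L$ questions, without an increase in size. To obtain it we adapt the counting of bicliques by Manurangsi \cite{manurangsi} and the use of dispersers by Chalermsook \emph{et al.} \cite{chalermsook}.

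Our algorithms make the inputs nearly independent by conditioning. This is the wringing idea of Dueck and Ahlswede \cite{dueck,ahlswede}, in the symmetric form used for games by Brand\~ao and Harrow \cite{brandao}. The additional ingredient is a bound on the rate gained from weak dependence which does not involve the alphabet sizes (Lemma \ref{continuity}).

\section{Definition of various quantities}

All alphabets are finite and logarithms are to the base $2$. The number of senders $K\geq2$ is fixed, and implied constants may depend on it. We write $[K]=\{1,\dots,K\}$, $x_S=(x_i)_{i\in S}$ for $S\subseteq[K]$, and $x_{-i}=(x_j)_{j\neq i}$.

\begin{definition}
A multiple-access channel is a transition matrix $W(z|x)$ from $\cX=\cX_1\times\dots\times\cX_K$ to $\cZ$. Its size is $N:=|\cX||\cZ|$. It is deterministic if all its entries are $0$ or $1$.
\end{definition}

All numbers given to an algorithm are rationals whose length is polynomial in $N$.

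\begin{definition}
A one-shot code of size $M=(M_1,\dots,M_K)$ consists of encoders $e_i:[M_i]\to\cX_i$ and a decoder $g:\cZ\to\prod_i[M_i]$. The messages are independent and uniform. We denote by $\Succ(M)$ the largest probability, over all such codes, that every message is decoded correctly. We put $M_S:=\prod_{i\in S}M_i$.
\end{definition}

Shared randomness does not increase $\Succ(M)$, since its best value can be fixed. For a distribution $P$ on $\cX$ and a nonempty $S\subseteq[K]$, let
\beq
F_S(P):=I(X_S;Z|X_{S^c}).
\enq
This equals $H(Z|X_{S^c})-H(Z|X)$ and is therefore concave in $P$. The capacity region $\cC$ is the set of $R\in[0,\infty)^K$ such that
\beq
\label{region}
\sum_{i\in S}R_i\leq\bE\,F_S(P_U)\quad\text{for all }S\neq\emptyset,
\enq
for some time-sharing variable $U$ and some \emph{product} distributions $P_u$ \cite{elgamal}. The sum capacity is $C:=\max_{R\in\cC}\sum_iR_i$.

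Let $c_i$ be the largest capacity of the point-to-point channels $x_i\mapsto W(\cdot|x_i,x_{-i})$, as $x_{-i}$ varies. We call it the single-sender capacity of sender $i$, and put $c_S:=\sum_{i\in S}c_i$. Time division and the constraints with $|S|=1$ give
\beq
\label{trivial}
\frac1K\prod_i[0,c_i]\subseteq\cC\subseteq\prod_i[0,c_i].
\enq
Hence $C$ can be approximated within any factor larger than $K$ in polynomial time.

We write $\bar P$ for the product of the $K$ marginals of $P$, and define
\beq
\Gamma(P):=D(P\|\bar P),\qquad v(P):=\tfrac12\|P-\bar P\|_1 .
\enq
Recall that $\Gamma(P)=\sum_iH(X_i)-H(X)$, that $\Gamma(P)\leq D(P\|Q)$ for every product distribution $Q$, and that $v(P)\leq\sqrt{\Gamma(P)}$ by Pinsker's inequality. For any two distributions, the bound $P\log(Q/P)\leq(Q-P)\log e$ gives
\beq
\label{pospart}
\sum_{P>Q}P\log\frac PQ\leq D(P\|Q)+\frac{\log e}{2}\|P-Q\|_1 .
\enq

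\begin{definition}
In the problem $\mathrm{Gap3SAT}_\beta$, one is given a 3-CNF formula with $n$ clauses. One has to decide whether it is satisfiable or \emph{far from satisfiable}, which means that every assignment violates at least $8\beta n$ clauses.
\end{definition}

ETH states that 3SAT has no deterministic algorithm with running time $2^{o(n)}$, where $n$ may count either variables or clauses \cite{ipz}. Dinur's theorem \cite{dinur} reduces 3SAT with $n$ clauses, in polynomial time, to $\mathrm{Gap3SAT}_\beta$ with $n(\log n)^{O(1)}$ clauses, for some constant $\beta>0$. Consequently, under ETH there are constants $\beta,\kappa_0>0$ such that
\beq
\label{eth}
\mathrm{Gap3SAT}_\beta\text{ is not solvable in time }2^{O(n/(\log n)^{\kappa_0})}.
\enq
Gap-ETH \cite{dinurgap,manrag} is the stronger hypothesis that, for some $\beta>0$, this problem is not solvable in time $2^{o(n)}$. By repeating a clause and decreasing $\beta$, we may assume in both cases that $n$ is a power of $16$ and that $\beta\leq1/8$ is a power of $1/2$.

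\section{One-shot rate region}

\subsection{Results}

We need two definitions in order to state the result. The first is a form, for $K$ senders, of the linear programs in Refs. \cite{matthews,barman,fawzi}.

\begin{definition}
For a distribution $P$ on $\cX$, let $G_M(P)$ be the maximum of $\sum_{x,z}W(z|x)\rho(x,z)$ subject to
\begin{align}
\label{lp1}
0\leq\rho(x,z)&\leq P(x),\\
\label{lp2}
\sum_{x_S}\rho(x_S,x_{S^c},z)&\leq\frac{P(x_{S^c})}{M_S}\quad(S\neq\emptyset),
\end{align}
where $P(x_\emptyset):=1$. Note that $G_M(P)\leq1$.
\end{definition}

\begin{definition}
\label{level}
Let $\Omega_k$ be the set of distributions $\omega$ of $(X^1,\dots,X^{k+1})\in\cX^{k+1}$ with the following property: for each sender $i$, permuting $X_i^1,\dots,X_i^{k+1}$ and leaving all other coordinates in place does not change $\omega$. Let $J$ be independent and uniform on $[k]$, let $U:=(J,X^1,\dots,X^{J-1})$, and let $P_U$ be the conditional distribution of $X^J$ given $U$. Define
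\beq
V_k(M):=\max_{\omega\in\Omega_k}\bE\,G_M(P_U).
\enq
\end{definition}

The quantities $\Pr\{U=u\}P_u(x)$ are linear in $\omega$. Multiplying \eqref{lp1} and \eqref{lp2} by $\Pr\{U=u\}$ therefore shows that $V_k(M)$ is the value of a linear program, which can be solved in time $N^{O(k)}$.

\begin{theorem}
\label{oneshot}
Fix $K\geq2$ and $\eta\in(0,1)$.

\noindent{\bf Lower bounds}: Given a deterministic channel and an integer $L\geq\gamma\log N$, consider the problem of distinguishing between the following cases.
\begin{itemize}
\item[(Y)] $\Succ(2^L,\dots,2^L)=1$.
\item[(N)] $\Succ(M)\leq\sigma$ whenever at least two of the $M_i$ are at least $2^{\eta L}$.
\end{itemize}
There are constants $\gamma,\kappa>0$ for which the following hold.
\begin{enumerate}
\item For $\sigma=\eta$, ETH rules out time $N^{\log N/(\log\log N)^\kappa}$, and Gap-ETH rules out time $N^{o(\log N)}$.
\item For $\sigma=N^{-1/(\log\log N)^\kappa}$, ETH rules out polynomial time.
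\end{enumerate}

\noindent{\bf Achievability}: For every channel, every $M$, every $k\geq1$ and every $\delta\in(0,1)$,
\begin{align}
\label{conv}
\Succ(M)&\leq V_k(M),\\
\label{ach}
\Succ(\lceil\delta M\rceil)&\geq V_k(M)-K\delta-2^K\sqrt{\frac{\log N}{k}},
\end{align}
where the ceiling is taken in each coordinate. Moreover, if $V_k(M)\geq1/2$, then
\beq
\label{achlow}
\Succ(M)\geq2^{-K-2}\big(4N^{1/k}\big)^{-2^{K+2}}.
\enq
\end{theorem}

With $k=\lceil\delta^{-2}\log N\rceil$, the bounds \eqref{conv} and \eqref{ach} agree up to $O(\delta)$ in the error and $\log(1/\delta)$ bits per sender. In particular, the problem in 1) can be solved in time $N^{O(\log N)}$. With $k$ constant, \eqref{conv} and \eqref{achlow} show that the problem in 2) can be solved in polynomial time if $\sigma$ is lowered to $N^{-\zeta}$, for any fixed $\zeta>0$.

\subsection{Proofs of the results}
\label{construction}

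We start with the construction of the hard channels. Take a formula with $n$ clauses, where $n$ is large in terms of $\beta$, $\eta$ and $K$. Let $\ell$ be a power of $2$ with $\sqrt n\leq\ell\leq n$, to be chosen later, and put
\beq
q:=\frac n\ell,\quad r:=n^{1/4},\quad L:=\beta^3\ell,\quad T:=(2n)^r .
\enq
Index the clauses by $[\ell]\times[q]$. We say that a word $w\in[q]^\ell$ \emph{selects} the $\ell$ clauses $(j,w_j)$, $j\in[\ell]$.

\begin{lemma}
\label{sampler}
In time $2^{O(n^{3/4}+\ell)}$ one can construct words $w(a)\in[q]^\ell$, indexed by a set $\cA$ of size $2^L$, with the following property. For every set $\cE$ of at least $4\beta n$ clauses, there are at most $T$ indices $a$ for which $w(a)$ selects fewer than $2\beta\ell$ clauses of $\cE$.
\end{lemma}

\begin{IEEEproof}
Let $s:=\ell/r$, $b:=\beta^2s$ and $d:=\beta r$. These are integers for large $n$, and $qs=n^{3/4}$. Call $u\in[q]^s$ \emph{bad} for $\cE'\subseteq[s]\times[q]$ if
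\[
|\{j:(j,u_j)\in\cE'\}|<|\cE'|/q-\beta s .
\]
By Hoeffding's inequality, a uniform $u$ is bad for a given $\cE'$ with probability at most $e^{-2\beta^2s}\leq2^{-b}$.

We choose a list of $2^b$ words in $[q]^s$, one at a time. Let $\Phi:=\sum_{\cE'}2^{f(\cE')}$, where $f(\cE')$ is the number of entries chosen so far that are bad for $\cE'$. A uniform new entry multiplies $\Phi$ by at most $1+2^{-b}$ in expectation, and we find an entry that does as well by exhaustive search. At the end $\Phi\leq e\,2^{qs}$. Hence each $\cE'$ has at most $qs+2\leq n$ bad entries. This takes time $2^{O(n^{3/4})}$.

Index the list by the field with $2^b$ elements, and fix $r$ distinct points of the field, which is possible for large $n$. Let $\cA$ be the set of polynomials of degree less than $d$, so that $|\cA|=2^{bd}=2^L$. Let $w(a)$ be the concatenation of the $r$ entries indexed by the values of $a$ at these points.

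A set $\cE$ splits into $r$ blocks, each a subset of a copy of $[s]\times[q]$. If fewer than $d$ of the entries in $w(a)$ are bad for their blocks, then $w(a)$ selects at least
\[
|\cE|/q-r\beta s-ds\geq4\beta\ell-\beta\ell-\beta\ell=2\beta\ell
\]
clauses of $\cE$. A polynomial in $\cA$ is determined by any $d$ of its values. So at most $\binom rd n^d\leq T$ polynomials have $d$ or more bad entries.
\end{IEEEproof}

\begin{definition}
\label{channel}
The channel of the formula is defined as follows. An input of a sender consists of a \emph{question} $a\in\cA$ and, for each clause selected by $w(a)$, a satisfying assignment to the variables of that clause. The latter is named by three bits, with repetitions. We say that the input \emph{claims} all these values. Two inputs \emph{conflict} if some variable is claimed to be $0$ by one and $1$ by the other. The output is the tuple of questions $(a_1,\dots,a_K)$ if the inputs of no two senders conflict, and is $\perp$ otherwise.
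\end{definition}

This channel is deterministic and has size $N=2^{K(L+3\ell)}(2^{KL}+1)$. Thus
\beq
\label{size}
\ell\leq\log N\leq6K\ell,
\enq
and $L\geq\gamma\log N$ with $\gamma:=\beta^3/(6K)$. Its table can be written down in time $2^{O(n^{3/4}+\ell)}$.

Put $\lambda:=\eta L/(2K)$. Given a distribution on the inputs of a sender, call a question \emph{light} if its probability is at most $2^{-\lambda}$, and \emph{heavy} otherwise. A sender has at most $2^\lambda$ heavy questions. The next lemma is the main step of both lower bounds.

\begin{lemma}
\label{conflict}
Let the formula be far from satisfiable, and let $Y$ and $Y'$ be independent inputs of two senders, with arbitrary distributions. The probability that both questions are light and the inputs do not conflict is at most
\beq
\label{pbound}
p_0:=2^{-\theta\ell^2/n},\qquad\theta:=\frac{\eta\beta^4}{2K}.
\enq
\end{lemma}

\begin{IEEEproof}
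Call the pair \emph{good} if this event occurs, and let $p$ be its probability. Let $t:=q/(2\beta)$, and let $Y'_1,\dots,Y'_t$ be independent copies of $Y'$, independent of $Y$. Conditioning on $Y$ and using Jensen's inequality, we get
\beq
\label{jensen}
p^t\leq\Pr\{(Y,Y'_j)\text{ is good for all }j\in[t]\}.
\enq

Let $\cE_j$ be the set of clauses selected by none of $Y'_1,\dots,Y'_j$. Say that step $j$ \emph{stalls} if $|\cE_{j-1}|\geq4\beta n$, the question of $Y'_j$ is light, and it selects fewer than $2\beta\ell$ clauses of $\cE_{j-1}$. By Lemma \ref{sampler}, applied conditionally on the earlier steps, each step stalls with probability at most $T2^{-\lambda}$. If all $t$ questions are light and no step stalls, then $|\cE_t|<4\beta n$. Indeed, otherwise every step would remove at least $2\beta\ell$ clauses, and $2\beta\ell t=n$.

Now fix $Y'_1,\dots,Y'_t$ with $|\cE_t|<4\beta n$. Define an assignment as follows. A variable for which some $Y'_j$ claims a value receives one such value, and the other variables are set to $0$. Let $\cE$ be the set of clauses outside $\cE_t$ that this assignment violates. Then $|\cE|\geq8\beta n-4\beta n=4\beta n$.

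Suppose that $Y$ selects a clause of $\cE$. It claims values that satisfy this clause, so it disagrees with the assignment on one of the variables of the clause. As the clause lies outside $\cE_t$, the assigned value of that variable is claimed by some $Y'_j$. Hence $Y$ conflicts with $Y'_j$.

It follows that all the pairs can be good only if $Y$ has a light question that selects no clause of $\cE$. By Lemma \ref{sampler}, this has probability at most $T2^{-\lambda}$. Together with \eqref{jensen}, we obtain
\[
p^t\leq(t+1)T2^{-\lambda}.
\]
We have $\log[(t+1)T]=O(n^{1/4}\log n)$ and $\lambda=\Omega(\sqrt n)$, so the right side is at most $2^{-\lambda/2}$ for large $n$. The lemma follows since $\lambda/(2t)=\theta\ell^2/n$.
\end{IEEEproof}

The algorithms rest on the following form of the wringing argument.

\begin{lemma}
\label{wringing}
Let $\Delta:=(\log N)/k$. For every $\omega\in\Omega_k$,
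\beq
\bE\,\Gamma(P_U)\leq\Delta,\qquad\bE\,v(P_U)\leq\sqrt\Delta .
\enq
\end{lemma}

\begin{IEEEproof}
Write $X^{<j}=(X^1,\dots,X^{j-1})$. For $j\leq k$, exchanging $X_i^j$ and $X_i^{k+1}$ gives
\begin{align*}
I(X_i^j;X_{-i}^j|X^{<j})&=I(X_i^{k+1};X_{-i}^j|X^{<j})\\
&\leq I(X_i^{k+1};X^j|X^{<j}).
\end{align*}
By the chain rule, the sum of the right side over $j\in[k]$ is at most $\log|\cX_i|$. The first claim follows from $\Gamma(P)\leq\sum_iI(X_i;X_{-i})$. The second then follows from the inequalities of Pinsker and Jensen.
\end{IEEEproof}

\subsection{Proof of the lower bounds in Theorem \ref{oneshot}}
\label{lower}

We use the channel of Definition \ref{channel}. Suppose that the formula has a satisfying assignment. Each sender takes $\cA$ as her message set and claims the values of that assignment. No conflict ever occurs and the output shows all the messages. So (Y) holds.

Suppose next that the formula is far from satisfiable. Take a code with $M_i,M_j\geq2^{\eta L}$ for some $i\neq j$. Let $E_i$ be the event that the output is $\perp$ or the question of sender $i$ is heavy, and define $E_j$ in the same way. When all messages other than that of sender $i$ are fixed, the output takes at most $2^\lambda+1$ values on $E_i$. Each of them is decoded to a single tuple, so
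\[
\Pr\{\text{correct decoding and }E_i\}\leq\frac{2^\lambda+1}{M_i}\leq2\cdot2^{-\eta L/2}.
\]
The same holds for $E_j$. By Lemma \ref{conflict}, the probability that neither event occurs is at most $p_0$. Since $\ell\leq n$, we have $\eta L/2\geq\theta\ell^2/n$, and hence
\beq
\label{fivep}
\Succ(M)\leq5p_0 .
\enq

It remains to choose $\ell$. Put $\kappa:=\kappa_0+1$.

For 1), let $\ell=B\sqrt n$, where $B$ is a constant power of $2$ so large that
\beq
\label{choice}
p_0=2^{-\theta B^2}\leq\frac{\eta}{4K^3}.
\enq
Then \eqref{fivep} gives (N) with $\sigma=\eta$. The channel is built in time $2^{O(n^{3/4})}$, and $\log N=\Theta(\sqrt n)$ by \eqref{size}. A running time of $N^{\log N/(\log\log N)^\kappa}$ is $2^{O(n/(\log n)^\kappa)}$, which contradicts \eqref{eth}. A running time of $N^{o(\log N)}$ is $2^{o(n)}$, which contradicts Gap-ETH.

For 2), let $q$ be the least power of $2$ that is at least $(\log n)^{\kappa_0}$, and let $\ell=n/q$. Then $\log\log N=\Theta(\log n)$ and
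\[
5p_0=5\cdot2^{-\theta\ell/q}\leq N^{-1/(\log\log N)^\kappa}
\]
for large $n$. Building the channel and running a polynomial time algorithm on it take time $2^{O(n/(\log n)^{\kappa_0})}$. This again contradicts \eqref{eth}.

\subsection{Proof of achievability in Theorem \ref{oneshot}}

The proof has three steps.

\emph{1) Every code gives a feasible point.} Take a code of size $M$, write $e(m)=(e_i(m_i))_i$, and let $P$ be its input distribution. Put $\rho(x,z):=1/M_{[K]}$ if $x=e(g(z))$, and $\rho(x,z):=0$ otherwise. Then \eqref{lp1} holds. The left side of \eqref{lp2} is either $0$ or $1/M_{[K]}$, and in the second case $P(x_{S^c})\geq1/M_{S^c}$. So \eqref{lp2} holds as well. The objective equals the success probability of the code. Since $P$ is a product distribution, $P^{\otimes(k+1)}$ lies in $\Omega_k$, and it has $P_U=P$. This proves \eqref{conv}.

\emph{2) Every product distribution gives a code.} We show that, for a product distribution $P$ and any $M'$,
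\beq
\label{coding}
\Succ(M')\geq G_M(P)\prod_i\Big(1+\frac{M'_i-1}{M_i}\Big)^{-1}.
\enq
Let $\rho$ attain $G_M(P)$. Draw all the codewords independently from the marginals of $P$. On receiving $z$, the decoder marks each message tuple $m$ independently with probability $\rho(e(m),z)/P(e(m))$. It outputs a uniformly chosen marked tuple, if there is one.

Condition on the transmitted input $x$ and the output $z$. The correct tuple is marked with probability $\rho(x,z)/P(x)$, independently of the number $\Lambda$ of other marked tuples. A tuple that differs from the correct one exactly on $S$ is marked with probability
\[
\sum_{x'_S}\frac{\rho(x'_S,x_{S^c},z)}{P(x_{S^c})}\leq\frac1{M_S}.
\]
There are $\prod_{i\in S}(M'_i-1)$ such tuples. Hence the conditional mean of $1+\Lambda$ is at most $\prod_i(1+(M'_i-1)/M_i)$. Applying Jensen's inequality to $1/(1+\Lambda)$ and averaging over $(x,z)$, we get \eqref{coding} for the random code, and therefore for some deterministic code.

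\emph{3) Weak dependence can be removed.} Let $P$ be arbitrary and let $\rho$ attain $G_M(P)$. For $x$ in the support of $P$, put
\[
\phi(x):=\min_{S\subseteq[K]}\frac{\bar P(x_S)}{P(x_S)}\leq1,
\]
where the empty set is included, and put $\phi(x):=0$ elsewhere. Then $\phi(x)\rho(x,z)$ satisfies \eqref{lp1} and \eqref{lp2} for $\bar P$. By \eqref{lp1}, the objective falls by at most
\[
\sum_xP(x)(1-\phi(x))\leq\sum_S\sum_{x_S}\big(P(x_S)-\bar P(x_S)\big)_+ .
\]
Each inner sum is at most $v(P)$, so
\beq
G_M(\bar P)\geq G_M(P)-2^Kv(P).
\enq
Apply this to the distributions $P_u$ of an optimal $\omega$. By Lemma \ref{wringing}, some $u$ has $G_M(\bar P_u)\geq V_k(M)-2^K\sqrt\Delta$. For $M'=\lceil\delta M\rceil$, the product in \eqref{coding} is at least $(1+\delta)^{-K}\geq1-K\delta$. This proves \eqref{ach}.

For \eqref{achlow}, apply \eqref{pospart} to each marginal of $P$ and use Markov's inequality. This gives $P\{\phi<2^{-y}\}\leq2^K(\Gamma(P)+2)/y$ for all $y>0$, and hence
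\[
G_M(\bar P)\geq2^{-y}\big[G_M(P)-2^K(\Gamma(P)+2)/y\big].
\]
Take $y=2^{K+2}(\Delta+2)$ and average over $U$. If $V_k(M)\geq1/2$, then some $u$ has $G_M(\bar P_u)\geq2^{-y-2}$. For $M'=M$, the product in \eqref{coding} is at least $2^{-K}$, and \eqref{achlow} follows.

\section{Capacity region}

We now turn to many uses of a memoryless channel.

\begin{definition}
Let $\cC_k$ be the set of $R\in[0,\infty)^K$ that satisfy \eqref{region}, where $U$ and $P_U$ now arise from some $\omega\in\Omega_k$ as in Definition \ref{level}.
\end{definition}

\begin{theorem}
\label{capacity}
Fix $K\geq2$ and $\eta\in(0,1)$, and let $\gamma,\kappa$ be as in Theorem \ref{oneshot}.

\noindent{\bf Lower bounds}: Given a deterministic channel and an integer $L\geq\gamma\log N$, consider the problem of distinguishing between
\beq
\label{boxsimplex}
[0,L]^K\subseteq\cC\qquad\text{and}\qquad C\leq(1+\eta)L .
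\enq
ETH rules out time $N^{\log N/(\log\log N)^\kappa}$, and Gap-ETH rules out time $N^{o(\log N)}$. The same bounds therefore hold for approximating $C$ within any constant factor smaller than $K$.

\noindent{\bf Achievability}: For every channel and every $\delta\in(0,1)$,
\beq
\label{sandwich}
\cC\subseteq\cC_k\subseteq(1+\delta)\,\cC
\enq
for all $k\geq k_0$, where $k_0=O(\delta^{-2}\log^2(2/\delta)\log N)$. The maximum over $\cC$ of any nonnegatively weighted sum of the rates can be approximated within a factor $1+\delta$ in time $N^{O(k_0)}$.
\end{theorem}

The usual continuity bounds for entropy lose a factor $\log|\cZ|$, which can be far larger than the capacity. To avoid this loss we use the following two results.

\begin{theorem}[Ordentlich and Polyanskiy \cite{ordentlich}]
\label{sdpi}
If $B\to X\to Z$ is a Markov chain and $W$ is the channel from $X$ to $Z$, then
\[
I(B;Z)\leq I(B;X)\max_{x,x'}\big\|\sqrt{W(\cdot|x)}-\sqrt{W(\cdot|x')}\big\|_2^2 .
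\]
\end{theorem}

\begin{theorem}[Li and El Gamal \cite{li}]
\label{sfrl}
Let $Y,Y'$ take finitely many values and let $I:=I(Y;Y')$. There is a random variable $V$, taking finitely many values and independent of $Y'$, such that $Y$ is a function of $(Y',V)$ and
\[
H(Y|V)\leq I+\log(I+1)+4 .
\]
\end{theorem}

\begin{lemma}
\label{coarse}
There is a constant $A_K$ with the following property. Consider a channel with at most $K$ senders whose single-sender capacities are at most $c$. For every input distribution $P$ and every Markov chain $B\to X\to Z$,
\begin{align}
\label{contract}
I(B;Z)&\leq2K^2c\,H(B),\\
\label{linear}
I(X;Z)&\leq A_K\,c\,(1+\Gamma(P)).
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $x,x'$ differ in one coordinate, and use them with equal probabilities. The binary entropy function satisfies $h(p)\leq2\sqrt{p(1-p)}$, so
\beq
\label{hellinger}
c\geq1-\sum_z\sqrt{W(z|x)W(z|x')}.
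\enq
The squared norm in Theorem \ref{sdpi} is thus at most $2c$ for such a pair. By the triangle inequality it is at most $2K^2c$ for every pair. This gives \eqref{contract}.

We prove \eqref{linear} by induction on $K$, starting from $A_1=1$. Put $X':=X_{-1}$ and $I:=I(X_1;X')$. By Theorem \ref{sfrl}, there is a $V$ independent of $X'$ such that $X_1$ is a function of $(X',V)$ and $H(X_1|V)\leq2I+5$. Generate $Z$ from $X$ through the channel, conditionally independently of $V$. Then
\begin{align*}
I(X;Z)&=I(X_1;Z|X')+I(X';Z)\\
&\overset{a}{\leq}c+I(X';Z|V)\\
&\overset{b}{=}c+I(X_1;Z|V)+I(X';Z|X_1,V),
\end{align*}
where $a$ uses the definition of $c$ and the independence of $V$ and $X'$, and $b$ holds because $X_1$ is a function of $(X',V)$. By \eqref{contract}, the middle term is at most $2K^2c(2I+5)\leq10K^2c(1+\Gamma(P))$.

Given $(X_1,V)$, the last term concerns a channel with one sender fewer, whose single-sender capacities are still at most $c$. The mean of $\Gamma$ for its input distribution is
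\begin{align*}
&\sum_{i\geq2}H(X_i|X_1,V)-H(X'|X_1,V)\\
&\quad\leq\Gamma(P_{X'})+I(X';X_1,V)\\
&\quad=\Gamma(P_{X'})+H(X_1|V)\leq2\Gamma(P)+5,
\end{align*}
where we have used $\Gamma(P)=\Gamma(P_{X'})+I$. Hence $A_K:=1+10K^2+6A_{K-1}$ suffices.
\end{IEEEproof}

\begin{lemma}
\label{continuity}
Let $P$ be any distribution on $\cX$, and let $v=v(P)$. For every nonempty $S\subseteq[K]$,
\[
F_S(P)\leq F_S(\bar P)+(A_K+2K^2)\,c_S\Big[\Gamma(P)+v\log\frac{2e}{v}\Big].
\]
\end{lemma}

\begin{IEEEproof}
We may assume that $v>0$. Following the method of Alicki, Fannes and Winter \cite{winter}, define the distributions $P_\pm:=(P-\bar P)_\pm/v$ and
\[
Q:=\frac{P+vP_-}{1+v}=\frac{\bar P+vP_+}{1+v}.
\]
Since $F_S$ is concave and nonnegative, $F_S(P)\leq(1+v)F_S(Q)$. Let the bit $B$ indicate which component of the second mixture is used. Then
\[
F_S(Q)\leq I(X_S;Z|X_{S^c},B)+I(B;Z|X_{S^c}).
\]
Fixing $X_{S^c}$ leaves a channel whose single-sender capacities are at most $c_S$. So \eqref{contract} gives
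\beq
\label{mixture}
F_S(P)\leq F_S(\bar P)+vF_S(P_+)+2K^2c_S(1+v)H(B).
\enq
Here
\[
(1+v)H(B)=v\log\frac{1+v}{v}+\log(1+v)\leq v\log\frac{2e}{v}.
\]

Next apply \eqref{linear} to the conditional distribution of $X_S$ given $X_{S^c}$ under $P_+$. Its value of $\Gamma$ is at most its divergence from the product distribution $\bar P_{X_S}$. By the chain rule, the mean of this divergence is at most $D(P_+\|\bar P)$. Therefore
\[
F_S(P_+)\leq A_Kc_S\big(1+D(P_+\|\bar P)\big).
\]
Finally, by \eqref{pospart},
\begin{align*}
vD(P_+\|\bar P)&\leq v\log\frac1v+\sum_{P>\bar P}P\log\frac P{\bar P}\\
&\leq\Gamma(P)+v\log\frac ev .
\end{align*}
Substituting these bounds in \eqref{mixture} proves the lemma.
\end{IEEEproof}

\subsection{Proof of the lower bounds in Theorem \ref{capacity}}

Use the channel of Definition \ref{channel} with the choice \eqref{choice}. If the formula is satisfiable, then (Y) holds, and so $[0,L]^K\subseteq\cC$.

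Let the formula be far from satisfiable and take any independent inputs. Consider the set of outputs consisting of $\perp$ and the tuples with at most one light question. It has at most $1+K2^{L+(K-1)\lambda}$ elements. By Lemma \ref{conflict} and the union bound over pairs of senders, $Z$ lies outside it with probability at most $K^2p_0$. Hence
\begin{align*}
I(X;Z)&\leq H(Z)\\
&\leq1+\log\big(1+K2^{L+(K-1)\lambda}\big)+K^2p_0\cdot KL\\
&\leq L+\frac{\eta L}{2}+\frac{\eta L}{4}+O(1).
\end{align*}
For large $n$, this gives $C\leq(1+\eta)L$. The bounds on the running time follow exactly as in Section \ref{lower}. The sum capacities in the two cases of \eqref{boxsimplex} differ by a factor of at least $K/(1+\eta)$, and $\eta$ is arbitrary. This gives the last assertion.

\subsection{Proof of achievability in Theorem \ref{capacity}}

If $Z^j$ denotes the output for the input $X^j$, then
\[
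\bE\,F_S(P_U)=\frac1k\sum_{j=1}^k\big[H(Z^j|X^j_{S^c},X^{<j})-H(Z^j|X^j)\big].
\]
This is concave in $\omega$. For a product distribution $P$ and $\omega=P^{\otimes(k+1)}$, it equals $F_S(P)$. Taking mixtures of such $\omega$ shows that $\cC\subseteq\cC_k$.

Conversely, let $R\in\cC_k$ and suppose that $\Delta\leq1$. The function $v\log(2e/v)$ is increasing and concave on $[0,1]$. So Lemmas \ref{wringing} and \ref{continuity} give
\beq
\label{almost}
\sum_{i\in S}R_i\leq\bE\,F_S(\bar P_U)+\xi c_S\quad\text{for all }S\neq\emptyset,
\enq
where
\[
\xi:=(A_K+2K^2)\Big[\Delta+\sqrt\Delta\log\frac{2e}{\sqrt\Delta}\Big].
\]

Let $P^i$ be a product distribution that attains $c_i$, with all senders other than $i$ held fixed. Then $F_S(P^i)=c_i$ for $i\in S$. Consider the time sharing that uses $\bar P_U$ with probability $1/(1+K\xi)$ and each $P^i$ with probability $\xi/(1+K\xi)$. It uses only product distributions, and by \eqref{almost} it supports the rates $R/(1+K\xi)$. Thus $\cC_k\subseteq(1+K\xi)\,\cC$. We have $K\xi\leq\delta$ as soon as $\sqrt\Delta$ is at most a small enough constant times $\delta/\log(2/\delta)$. This proves \eqref{sandwich}.

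It remains to optimize over $\cC_k$. The set $\Omega_k$ is a simplex with at most $N^{k+1}$ vertices, namely the uniform distributions on the orbits of the permutations in Definition \ref{level}. For weights $\mu_i\geq0$, the maximum of $\sum_i\mu_iR_i$ under \eqref{region} is a concave function of $\omega$. It is evaluated by computing the entropies above and solving a linear program in $K$ variables. The ellipsoid method \cite{gls} maximizes it within an additive error $2^{-y}$ in time polynomial in $N^k$ and $y$.

By \eqref{trivial} and \eqref{hellinger}, the maximum over $\cC$ is either $0$ or at least $2^{-\mathrm{poly}(N)}$. Hence $y=\mathrm{poly}(N)+O(\log(1/\delta))$ gives a relative error of at most $\delta/3$. Using \eqref{sandwich} with $\delta/3$ in place of $\delta$ completes the proof.

\section{Conclusions and Acknowledgement}

For a fixed number of senders, both rate regions of the multiple-access channel can be approximated to any fixed accuracy, in the sense of Theorems \ref{oneshot} and \ref{capacity}, in time $N^{O(\log N)}$. Under ETH, almost this much time is needed to improve at all on the constant factor $K$ in \eqref{trivial}. Under the same hypothesis, every inner bound on the sum capacity that can be evaluated in polynomial time misses it by a factor close to $K$ on some channels, and the same is true of every such outer bound.

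The difficulty lies in choosing the inputs. In the satisfiable case of our construction, the inputs of Section \ref{lower} make all the joint distributions uniform on their supports, and for two senders the smooth entropy bound of Ref. \cite{sharma} then gives each of them $L-O(\log(1/\varepsilon))$ bits at error $\varepsilon$. Theorem \ref{oneshot} therefore also applies to the optimization of that bound over the inputs. We have not determined the best constant $\gamma$, or the best dependence of the running time on $\delta$.

The question studied here was prompted by the work of Sharma and Warsi \cite{sharma}.

\end{document}
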